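# Spurious Unit Roots in Generalized Dynamic Principal Components with Too Many Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized dynamic principal component of Peña and Yohai (2016) is known to reconstruct the common part of a dynamic factor model consistently. We ask whether the component itself estimates the factor. In a Gaussian model we show that it does when the number of lags is correct, and that one superfluous lag can make it asymptotically uncorrelated with every lead and lag of the factor. For white idiosyncratic noise and one superfluous lag we find its limit law: it has a root at distance $T^{-U}$ from the unit circle, with $U$ uniform on $(0,1)$. For AR(1) noise, the default rule for choosing the number of lags leads to an uncorrelated component as soon as the autoregressive coefficient exceeds $1/3$ in absolute value.

## 1 Introduction

A principal component of a large panel of time series serves two purposes. It compresses the panel, and it is interpreted as an estimate of the force that drives the series. For ordinary principal components both uses are justified by Stock and Watson (2002). Extracting too many of them can harm the estimated common part (Barigozzi and Cho, 2020), but it leaves the leading components unchanged.

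The generalized dynamic principal component (GDPC) of Peña and Yohai (2016) is the series whose lags reconstruct the panel best. It is not required to be a filter of the data. Smucler (2019) proved that the reconstruction is consistent in a dynamic factor model, and Khoo et al. (2024) extended this to functional data. These results concern the reconstruction, and they are stated for the true number of lags. In practice that number is chosen by cross-validation (Peña, Smucler and Yohai, 2020).

With too many lags the factor is not identified, because a filter can be moved from the factor to the loadings. This difficulty is familiar in blind channel identification; see Ayadi, Deneire and Slock (1997). It might seem harmless, since a fixed filter of the factor is still correlated with some of its leads or lags. The question is which filter least squares selects.

The closest earlier work we know is on overparametrized ARMA models. There the likelihood ratio diverges slowly and a redundant root is drawn to the unit circle (Hannan, 1982; see also Veres, 1987). Hartigan (1985) found a similar divergence for mixtures. We borrow from these papers the idea of viewing the criterion as a stationary random field over a slowly growing domain. Our problem also has an unrestricted latent series and a growing number of loadings, and we obtain the limit law of the fitted series. The spurious unit roots of Onatski and Uhlig (2012) arise from a growing number of lags, whereas ours is fixed.

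Section 2 defines the estimator. In Section 3 we state our assumptions and show that superfluous lags destroy the correlation between the GDPC and the factor. We also describe the series that is obtained instead. Section 4 gives a sharp threshold for cross-validation to select superfluous lags. Section 5 concludes, and Section 6 contains the proofs.

## 2 Generalized dynamic principal components

Let $Z$ be the $T\times m$ matrix whose rows are the observations $z_1',\dots,z_T'$. Fix a number of lags $K$. For $\phi=(\phi_{1-K},\dots,\phi_T)$, let $S(\phi)\subset\mathbb R^T$ be spanned by the constant vector $\mathbf 1$ and the vectors $(\phi_{t-h})_{t=1}^T$, $0\le h\le K$. Let $P$ be the orthogonal projection on $S(\phi)$. With optimal intercepts and loadings, the residual sum of squares is
$$\mathrm{RSS}(\phi)=\|Z-PZ\|^2,$$
where $\|\cdot\|$ is the Euclidean or Frobenius norm.

A GDPC is a minimizer of RSS. To avoid questions of existence, our results cover every measurable $\hat f$ with
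$$\mathrm{RSS}(\hat f)\le\inf_\phi \mathrm{RSS}(\phi)+1 .$$
The criterion does not depend on location or scale. We give $\hat f_1,\dots,\hat f_T$ sample mean zero and sample variance one.

## 3 Superfluous lags in the dynamic factor model

Suppose that
$$z_t=\sum_{h=0}^k\beta_hf_{t-h}+e_t ,$$
and let $\boldsymbol\beta$ be the $(k+1)\times m$ matrix with rows $\beta_h'$. Spectral densities are normalized so that their average over $[-\pi,\pi]$ is the variance.

**Condition 1.**

(a) The processes $(f_t),(e_{t,1}),(e_{t,2}),\dots$ are independent, centered, stationary and Gaussian. The factor has spectral density $s_f$. Each idiosyncratic series has spectral density $s$ and variance $\sigma^2$. Both densities are positive and Lipschitz.

(b) The eigenvalues of $\boldsymbol\beta\boldsymbol\beta'/m$ are bounded away from zero and infinity.

(c) $T\to\infty$ and $m/(\log T)^a\to\infty$ for every $a$.

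Part (c) allows $m$ to be much smaller or much larger than $T$. Let $\widehat{\mathrm{cor}}(h)$ be the sample correlation of $\hat f_t$ and $f_{t-h}$ over $1\le t\le T$, and put $d=K-k$.

**Theorem 1.** *Assume Condition 1.*

*(a) If $d=0$, then $|\widehat{\mathrm{cor}}(0)|\to1$ in probability.*

*(b) Let $d\ge1$, and suppose that one of the following holds:*

- *(i) $s$ is constant;*
- *(ii) $s$ has a unique maximizer $\omega_0$ in $[0,\pi]$, and either $\omega_0\in\{0,\pi\}$ or $d$ is even.*

*Then $\max_{|h|\le T}|\widehat{\mathrm{cor}}(h)|\to0$ in probability.*

The reconstruction remains consistent in case (b), since the argument of Smucler (2019) applies to any fixed $K\ge k$. A good fit is therefore no evidence that the component resembles the factor.

For white noise and $d=1$ we can describe the component completely. Let $\lambda$ be real with $|\lambda|\notin\{0,1\}$. Let $F_t(\lambda)$ be the stationary solution of $F_t-\lambda F_{t-1}=f_t$, rescaled to unit variance. It depends on the past of the factor if $|\lambda|<1$, and on its future if $|\lambda|>1$. Let $D_t(\lambda)$ be $\lambda^t$, rescaled so that $T^{-1}\sum_{t=1}^TD_t^2=1$.

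**Theorem 2.** *Assume Condition 1, with $s$ constant and $d=1$. There are random variables $\hat\lambda=\hat S_1(1+\hat S_2T^{-\hat U})$ and $\hat\theta$ such that, for a suitable choice of the sign of $\hat f$,*
$$\frac1T\sum_{t=1}^T\Big(\hat f_t-\cos\hat\theta\,F_t(\hat\lambda)-\sin\hat\theta\,D_t(\hat\lambda)\Big)^2\to0$$
*in probability, and $(\hat S_1,\hat S_2,\hat U,\hat\theta)$ converges in distribution to the uniform law on $\{-1,1\}^2\times(0,1)\times(0,\pi)$. Moreover, the sample correlation $\hat\rho$ of $\hat f_t$ and $\hat f_{t-1}$, $2\le t\le T$, satisfies*
$$\hat\rho=\hat S_1\big(1-T^{-\hat U+o_P(1)}\big).$$

Thus stationary data produce a component that is nearly integrated or nearly alternating, each with probability one half. A fraction $\sin^2\hat\theta$ of its variance is a geometric transient at one end of the sample. In the limit this fraction has the arcsine law.

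## 4 Choice of the number of lags

The default rule of the `gdpc` package (Peña, Smucler and Yohai, 2020) selects the value $\hat K\in\{0,\dots,K_{\max}\}$ that minimizes
$$\mathrm{LOO}_K=\frac1{Tm}\sum_{t=1}^T\frac{\|z_t-\hat z_t\|^2}{(1-P_{tt})^2}.$$
Here $P$ and the fitted values $\hat z_t$ come from the GDPC with $K$ lags. We set $\mathrm{LOO}_K=\infty$ if some $P_{tt}=1$.

**Theorem 3.** *Assume Condition 1 and fix $K_{\max}>k$. Suppose that $s$ has a unique maximizer $\omega_0$ in $[0,\pi]$, and that $\omega_0\in\{0,\pi\}$.*

*(a) If $s(\omega_0)<2\sigma^2$, then $\mathbb P(\hat K=k)\to1$, and the selected component satisfies the conclusion of Theorem 1(a).*

*(b) If $s(\omega_0)>2\sigma^2$, then $\mathbb P(\hat K=K_{\max})\to1$, and the selected component satisfies the conclusion of Theorem 1(b).*

For AR(1) idiosyncratic series with coefficient $\rho\ne0$, we have $s(\omega_0)/\sigma^2=(1+|\rho|)/(1-|\rho|)$. The threshold is then $|\rho|=1/3$. Cross-validation is known to overfit under correlated errors (Hart, 1991). Here the overfitting takes the limiting absolute correlation with the factor from one to zero.

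## 5 Conclusions

Superfluous lags preserve the consistency of the reconstruction, but they can make the GDPC asymptotically uncorrelated with the factor. Mild serial correlation is enough for the default rule to select such lags. Trends and cycles in a GDPC should therefore not be read as features of the factor without further evidence.

Our results concern the global optimum, and not an iteration stopped early. The white noise results rest on a gain of order $\sqrt{m\log\log T}$ in the criterion, so we expect their limits to be approached slowly. The gain behind Theorem 3 is of order $m$. We have not treated non-Gaussian, heterogeneous or cross-correlated idiosyncratic parts.

## 6 Appendix

Write $\ell=\log T$, and let $c,C$ denote positive constants that do not depend on $T$ or $m$. The norm of a polynomial is that of its coefficient vector, and $L$ is the lag operator. We write $x_t\equiv y_t$ if $x_t-y_t$ is constant over the stated range of $t$. Limits of random quantities are in probability. A quantity is *negligible* if it is $O_P(\ell^{-a})$ for every $a$. By Condition 1(c), $m^{-c}$ is negligible.

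**A decomposition of the data.** Let $\beta(z)=\sum_h\beta_hz^h$, so that $\|\beta(z)\|^2\asymp m$ for $|z|=1$. Obtain $\bar e_t$ from $e_t$ by the filter $\beta(z)^*/\|\beta(z)\|^2$. Put $u_t=f_t+\bar e_t$ and $R_t=e_t-\beta(L)\bar e_t$. Then
$$z_t=\beta(L)u_t+R_t,\qquad \sum_h\beta_h'R_{t+h}=0. \tag{1}$$
The process $\bar e$ has spectral density $O(1/m)$. The density $s_u=s_f+O(1/m)$ of $u$ is uniformly Lipschitz. The process $R_t$ has spectral density $s\,(I-\beta\beta^*/\|\beta\|^2)$ and zero cross-spectrum with $\bar e$. It is therefore independent of $(f,u)$.

Let $R$ have rows $R_t'$, and let $\Gamma$ be the $T\times T$ covariance matrix of one idiosyncratic series. Define
$$G=RR'-(m-1)\Gamma,\qquad X(x)=x'Gx/\sqrt m ,$$
so that $\mathbb EG=0$.

A nonnegative quadratic form with matrix $M$ in standard normal variables deviates from its mean by more than $2\|M\|\sqrt v+2\lambda_{\max}(M)v$ with probability at most $2e^{-v}$ (Laurent and Massart, 2000). The vector $R'x$ has covariance at most $C\|x\|^2I$. By polarization, for fixed complex $x,y$,
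$$\mathbb P\big(|x^*Gy|>C(\sqrt{mv}+v)\|x\|\|y\|\big)\le Ce^{-v}. \tag{2}$$
Hence $X$ has subexponential increments on bounded sets, and its supremum is controlled by the integral of the logarithm of the covering number (van der Vaart and Wellner, 1996, Theorem 2.2.4). In particular, suppose a bounded set $\mathcal X$ depends only on $u$ and is covered by $J(C/h)^C$ balls of radius $h$ for every $h<1$. Then
$$\sup_{\mathcal X}|X|=O_P(1+\log J). \tag{3}$$

**Fourier coordinates.** For $0\le j<T$ put $\zeta_j=e^{2\pi ij/T}$ and $\tilde x_j=T^{-1/2}\sum_tx_t\zeta_j^{t-1}$. The circular shift $L_\circ$ multiplies $\tilde x_j$ by $\zeta_j$. A vector supported on the first $D$ dates has a polynomial transform of degree less than $D$. An *interval* $I$ is a set of consecutive indices $j$, and $\|\cdot\|_I$ is the norm restricted to $I$.

Let $u^h$ be the vector $(u_{t-h})_{t=1}^T$ minus its mean, and define $f^h$ and $\phi^h$ likewise. Write $q(L)u=\sum_hq_hu^h$ and $\xi=\tilde u^0$.

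Gaussian tail bounds and a union bound show that the following holds with probability tending to one. For every interval $I$, and for $\psi$ the transform of any $u^h$ or $f^h$ with $|h|\le T$,
$$c|I|-C\ell\le\|\psi\|_I^2\le C(|I|+\ell),\qquad \Big|\sum_{j\in I}\psi_j\Big|\le C\sqrt{|I|\ell}. \tag{4}$$
With probability tending to one we also have $\max_t|u^h_t|\le C\sqrt\ell$ for $0\le h\le k+1$, and
$$\min_\mu\|q(L)u-\mu\mathbf 1\|\asymp\sqrt T\|q\|\qquad(\deg q\le k+1). \tag{5}$$
This follows from convergence of sample autocovariances, and it remains true if the date $t=1$ is omitted.

We use an atomic norm in the sense of Chandrasekaran et al. (2012). The atoms are the vectors $u^h/\sqrt T$, $0\le h\le k$, and the vectors with transforms $1_I/\sqrt{|I|}$ or $\xi1_I/\sqrt{|I|+\ell}$. Let $\|x\|_*=\|\tilde x\|_*$ be the least sum of absolute coefficients in a representation of $x$ by atoms. Then
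$$c\|x\|\le\|x\|_*\le\sum_j|\tilde x_j|\le\sqrt T\|x\|.$$
There are $O(T^2)$ atoms, all independent of $R$. So, with probability tending to one, for all $x,y,h,t$,
$$|x^*Gy|\le C\sqrt{m\ell}\,\|x\|_*\|y\|_*,\quad |x^*R\beta_h|\le C\sqrt{m\ell}\,\|x\|_*,\quad|\beta_h'R_t|\le C\sqrt{m\ell}. \tag{6}$$
We work on these events from now on.

Call a sequence $a$ *flat* on $I$ if its total variation there is at most $C\min_I|a|$. Summation by parts gives, for flat $a$,
$$\|a1_I\|_*\le C\|a\|_I,\qquad \Big|\sum_Ia_j\psi_j\Big|\le C\sqrt\ell\|a\|_I. \tag{7}$$
If also $|I|\ge C_1\ell$, with $C_1$ large, then
$$\|a\xi1_I\|_*\le C\|a\|_I,\qquad\|\xi+a\|_I\ge c\big(\sqrt{|I|}+\|a\|_I\big). \tag{8}$$
The first bound is again summation by parts. The second follows by expanding the square and using (4) and (7).

Consider a bounded number of nonzero polynomials of bounded degree. The indices can be split into $O(\ell)$ intervals, each of which is a singleton or an interval where the polynomials do not vanish and all their ratios are flat. Indeed, for a root $\varrho$ with argument $\alpha$ we have $|e^{i\omega}-\varrho|\ge c|\omega-\alpha|$, with distances taken modulo $2\pi$. Cut the circle at the angles $\alpha\pm2^n/T$. The innermost arc contains at most one index, and $\log(e^{i\omega}-\varrho)$ has bounded variation on each other arc. Take the common refinement over all roots and make $\{0\}$ a singleton. We call the result a *flat partition*.

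**Lemma 1.** *Let $g\neq0$, $q$ and $r$ be polynomials of bounded degree. If $g\tilde x=q(\xi-\tilde\delta)+r$ at every $\zeta_j$ with $j\ne0$, then $\|x\|_*\le C\ell(1+\|\delta\|)\|x\|$.*

**Proof.** Take a flat partition, and let $n_0=C_2(\ell+\|\delta\|^2)$ with $C_2$ large. If $|I|\le n_0$, then $\|\tilde x1_I\|_*\le\sqrt{n_0}\|\tilde x\|_I$.

On a longer interval put $a=q/g$ and $b=r/g$. If $q\neq0$, then (8) gives
$$\|\tilde x\|_I\ge\min_I|a|\,\big(\|\xi+r/q\|_I-\|\delta\|\big)\ge c(\|a\|_I+\|b\|_I).$$
The resulting bound is trivial if $q=0$. Since $\sum_I|a_j\tilde\delta_j|\le\|a\|_I\|\delta\|$, (7) and (8) yield $\|\tilde x1_I\|_*\le C(1+\|\delta\|)\|\tilde x\|_I$. Sum over the $O(\ell)$ intervals by Cauchy–Schwarz. ∎

**Lemma 2.** *Let $x\perp\mathbf 1$ have bounded norm, and let $a$ be a polynomial of bounded degree $D$ with $\|a\|\geq c$. If $a(L)x_t\equiv\delta_t$ for $t>D$ and $\|\delta\|\to0$, then $\max_{|h|\le T}|x^*f^h|=o(\sqrt T)$.*

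**Proof.** We may take $\|a\|=1$. At nonzero frequencies $a\tilde x=r+\tilde\delta$, with $r$ a polynomial of bounded degree. Let $\rho=\|\delta\|+1/T$, and let $\mathcal B$ consist of $0$ and the indices where $|a|\le\sqrt\rho$.

The set $\mathcal B$ is a union of boundedly many intervals. Factoring $a$ shows that its nonzero indices lie within $o(1)$ of a root, so $|\mathcal B|=o(T)$. By (4), $\mathcal B$ contributes $o(\sqrt T)$ to the inner product.

Off $\mathcal B$, the term $\tilde\delta/a$ has norm at most $\sqrt\rho$ and contributes $o(\sqrt T)$. The term $r/a$ then has bounded norm there. By a flat partition and (7), it contributes $O(\ell)$. ∎

**Lemma 3.** *Let $x$ be a complex unit vector orthogonal to $\mathbf 1,u^0,\dots,u^k$. Suppose that*
$$x_t-\lambda x_{t-1}\equiv q(L)u_t+\delta_t\qquad(t\ge2),$$
*where $\deg q\le k+1$ and $\|\delta\|\le1$. If $|1-|\lambda||\le b$ and $C_3\ell/T\le b\le1/2$, with $C_3$ large, then*
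$$\sqrt T\|q\|\le C\log(1/b)\big(\sqrt b+\|\delta\|/\sqrt b\big).$$

**Proof.** By (5), $\|q\|\le C/\sqrt T$. Write $q=(1-\lambda z)q_1+\kappa$, with $\deg q_1\le k$ and $\kappa$ constant, and put $v=x-q_1(L)u$. Then $\|v\|\le C$ and, for a constant $r$,
$$(1-\lambda\zeta_j)\tilde v_j=\kappa\xi_j+r+\tilde\delta_j\qquad(j\ne0). \tag{9}$$
Let $\mathcal B$ be the set of nonzero indices within angle $b$ of $1/\lambda$. It contains an interval of length at least $cTb$, and $|1-\lambda\zeta_j|\le Cb$ on it. By (8),
$$(|\kappa|+|r|)\sqrt{Tb}\le C(b+\|\delta\|).$$

Split the remaining nonzero indices into $O(\log(1/b))$ intervals at angular distance of order $2^nb$. On such an interval $|1-\lambda\zeta_j|\ge c2^nb$, and the transforms of the $u^h$ have norm at most $C\sqrt{T2^nb}$. Therefore
$$|v^*u^h|\le C\sqrt{Tb}+C\log(1/b)\Big(T(|\kappa|+|r|)+\|\delta\|\sqrt{T/b}\Big).$$
Since $x\perp u^h$, (5) gives $cT\|q_1\|\le\max_{0\le h\le k}|v^*u^h|$. Combining these bounds proves the lemma. ∎

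**Competitors.** Let $P_0$ project on the span of $\mathbf 1,u^0,\dots,u^k$, and put $\mathrm{RSS}_*=\|(I-P_0)R\|^2$. Call a subspace $V$ orthogonal to this span *attainable* if
$$\inf_\phi\mathrm{RSS}(\phi)\le\mathrm{RSS}_*-\|P_VR\|^2.$$
By (1), the right side is the residual sum of squares from regressing $Z$ on $\mathbf 1,u^0,\dots,u^k$ and $V$.

Suppose that $g(L)\phi_t\equiv\kappa u_t$ for $1-k\le t\le T$, where $g$ is real of degree $d$ and $g(0)=1$. Then every subspace of $(I-P_0)S(\phi)$ is attainable. For $\kappa\ne0$ this holds because $S(\phi)$ contains $u^0,\dots,u^k$. For $\kappa=0$, add to $\phi$ a small multiple of a solution with $\kappa=1$, and let the multiple tend to zero with the regression coefficients fixed.

In the setting of Theorem 1(b), take $\omega_0=0$ in case (i). For fixed $a\in(0,1)$ consider the normalized vectors $(1-T^{-a})^t\cos(\omega_0t)$, together with the corresponding sines if $0<\omega_0<\pi$. Geometric sums show that, for distinct values of $a$, these vectors $x$ are asymptotically orthonormal and asymptotically orthogonal to $\mathbf 1/\sqrt T$. Their spectral mass concentrates at $\pm\omega_0$, so $x'\Gamma x\to\max s$. Also $x'u^h=O_P(1)$, so $\|P_0x\|\to0$.

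Take $d$ values of $a$, or $d/2$ values if $0<\omega_0<\pi$. The lags of the sum of the cosine vectors span all $d$ vectors. This gives an attainable space $V$, depending only on $u$, such that with probability tending to one
$$\dim V=d,\qquad \operatorname{Tr}(P_V\Gamma)=d\max s+o(1). \tag{10}$$
By (2), $\operatorname{Tr}(P_VG)=O_P(\sqrt m)$. For $d=0$ we take $V=\{0\}$.

For a candidate $\phi$, put
$$y^h=Pu^h,\qquad\delta^h=u^h-y^h,\qquad\eta^2=\sum_{h=0}^k\|\delta^h\|^2.$$
Let $W$ consist of the vectors in $S(\phi)$ orthogonal to $\mathbf 1,u^0,\dots,u^k$, or equivalently to $\mathbf 1,y^0,\dots,y^k$.

**Lemma 4.** *For each fixed $K$ and every $\phi$, $\mathrm{RSS}(\phi)\ge\|R\|^2+cm\eta^2-Cm$.*

*In either part of Theorem 1, let $\phi=\hat f$. With probability tending to one, $\dim W=d$, $\|PR\|^2\le Cm$, and unit vectors of $W$ have atomic norm at most $C\ell$. Moreover,*
$$\eta\to0,\qquad\operatorname{Tr}(P_W\Gamma)\to d\max s,\qquad\mathrm{RSS}(\hat f)=\mathrm{RSS}_*-md\max s+o(m).$$
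*If $s$ is constant, then $\eta$ is negligible, and there is a negligible $\nu$ such that*
$$\operatorname{Tr}(P_WG)\ge\operatorname{Tr}(P_VG)-\nu\sqrt m \tag{11}$$
*for all attainable $V$ of dimension $d$.*

**Proof.** Let $D=K+k$. We first show that
$$\|x\|_*\le C\ell(1+\eta)\|x\| \tag{12}$$
whenever $x_t\equiv p(L)\phi_t$ for $t>D$, with $\deg p\le D$. Write $y^0_t\equiv p_0(L)\phi_t$. If $p_0=0$, then $\eta\ge c\sqrt T$ and (12) is trivial. Otherwise $p_0(L)x_t\equiv p(L)y_t^0$ for $t>2D$. Since $\tilde y^0=\xi-\tilde\delta^0$, Lemma 1 applies.

Let $\Delta$ have columns $\delta^h$. By (1),
$$\mathrm{RSS}(\phi)-\|R\|^2=\|\Delta\boldsymbol\beta\|^2+2\sum_h(\delta^h)'R\beta_h-\|PR\|^2 .$$
The first term on the right is at least $cm\eta^2$.

For the second term, the vector $\delta^h-L_\circ^h\delta^0$ has norm at most $2\eta$. For $t>h$ it equals $y^0_{t-h}-y^h_t$ up to a constant, so (12) applies to it. By (1), only $k$ boundary terms survive in $\sum_h(L_\circ^h\delta^0)'R\beta_h$. Thus (6) bounds the second term by $C\sqrt m\,\ell^2(\eta+\eta^2)$ in absolute value.

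For the third term, $\|PR\|^2=(m-1)\operatorname{Tr}(P\Gamma)+\operatorname{Tr}(PG)$. By (6) and (12), both $|\operatorname{Tr}(PG)|$ and $|\operatorname{Tr}(P_WG)|$ are at most $C\sqrt m\,\ell^3(1+\eta^2)$. This proves the first assertion.

Now let $\phi=\hat f$. Since $\inf\mathrm{RSS}\le\|R\|^2$, we get $\eta\le C$, and the bounds on $\|PR\|$ and on atomic norms follow. By (5) the $y^h$ are linearly independent, so $\dim W\le d$. The Gram–Schmidt bases of $(y^h)$ and $(u^h)$ differ by $O(\eta/\sqrt T)$, and hence by $O(\eta)$ in atomic norm. The second basis has bounded atomic norms. Consequently
$$\mathrm{RSS}(\hat f)\ge\mathrm{RSS}_*+cm\eta^2-\|P_WR\|^2-C\sqrt m\,\ell^2\eta-Cm\eta/\sqrt T .$$
The last term comes from $\operatorname{Tr}((P-P_W-P_0)\Gamma)$, and it is absent when $s$ is constant.

Compare this with $\mathrm{RSS}(\hat f)\le\mathrm{RSS}_*-\|P_VR\|^2+1$, for $V$ as in (10). Since $\operatorname{Tr}(P_W\Gamma)\le\dim W\cdot\max s$, we obtain $\dim W=d$ and the three limits. If $s$ is constant, the terms involving $\Gamma$ cancel exactly, and $m\eta^2=O_P(\sqrt m\,\ell^3)$. The same comparison with a general $V$ gives (11), with $\nu=C\ell^2\eta+m^{-1/2}$. ∎

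When $s$ is constant, put $m'=m-k-1$. Let $N$ be the $T\times m'$ matrix of coordinates of the $R_t$ in an orthonormal basis of $\{\beta_0,\dots,\beta_k\}^\perp$. Its entries are independent $N(0,\sigma^2)$ variables, independent of $(f,u)$.

**Lemma 5.** *Let $s$ be constant, and let $H$ be a nonrandom correlation matrix of order at most $\ell^C$. For some of its indices $i$, let $x_i$ be real vectors depending only on $u$, with $\max_{i,j}|x_i'x_j-H_{ij}|$ negligible. Then there are vectors $x_i^\circ$, depending only on $u$ and with Gram matrix $H$, such that $\max_i|X(x_i)-Y_i|$ is negligible, where*
$$Y_i=(\|N'x_i^\circ\|^2-m'\sigma^2)/\sqrt m.$$
*The vector $Y$ is independent of $(f,u)$, and its law depends on the vectors only through $H$. If the order of $H$ is fixed, "negligible" may be replaced by "$o(1)$" in both places.*

**Proof.** Let $H_0$ be the Gram matrix of the $x_i$, and $H_1$ the corresponding block of $H$. Write the matrix with columns $x_i$ as $OH_0^{1/2}$, where $O$ has orthonormal columns. Replace it by $OH_1^{1/2}$, and complete the family to have Gram matrix $H$. This is possible because $\ell^C<T$.

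In operator norm, $H_0^{1/2}-H_1^{1/2}$ is bounded by the square root of the norm of $H_0-H_1$. So (2), applied given $u$, bounds $X(x_i)-X(x_i^\circ)$. The $k+1$ coordinates left out of $N$ give $\mathbb E|X(x_i^\circ)-Y_i|\le C/\sqrt m$. The claims about the law of $Y$ follow from rotational invariance of $N$. ∎

**Proof of Theorem 1.** (a) Since $W=\{0\}$, we can write $\phi^j=\sum_hp_{j,h}y^h$ for $0\le j\le k$. Regard $p_j$ as a polynomial of degree at most $k$, and put $M=\max_j\|p_j\|>0$.

Since $\phi_t^{j+1}\equiv\phi_{t-1}^j$ for $t\ge2$, (5) gives $p_{j+1}=zp_j+o(M)$. Hence $p_j=z^jp_0+o(M)$. As $\deg p_k\le k$, all nonconstant coefficients of $p_0$ are $o(M)$. Therefore $\phi^0=\pm Mu^0+o(M\sqrt T)$ in norm. Finally, $\|u^0-f^0\|=o(\sqrt T)$.

(b) We claim that there are a unit vector $x$ in the complex span of $W$, and a polynomial $a$ of degree one or two with $a(0)=1$ and all roots on the unit circle, such that
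$$\sum_{t\ge3}|a(L)x_t|^2\to0 . \tag{13}$$

We first show that this suffices. If a vector of bounded norm satisfies $\max_t\big||x_t|-|x_{t-1}|\big|\to0$, then $\max_t|x_t|\to0$. Using this once for each linear factor of $a$, we see that (13) implies $\max_t|x_t|\to0$. So the restriction of $x$ to $t>K$ is at distance $1-o(1)$ from the constants.

Write $x_t\equiv p(L)\phi_t$. For $t>K$ this involves only $\phi_1,\dots,\phi_T$. Thus $\phi^0\neq0$, and after scaling to $\|\phi^0\|=1$ we have $\|p\|\ge c$. The degrees are bounded, so $\|ap\|\ge c$. Lemma 2, applied to $\phi^0$ and $ap$, gives the conclusion.

*Case (ii).* By Lemma 4, each vector $x$ of an orthonormal basis of $W$ satisfies
$$x'\Gamma x=\frac1{2\pi}\int_{-\pi}^{\pi} s(\omega)\Big|\sum_tx_te^{it\omega}\Big|^2d\omega\to\max s .$$
Its spectral mass therefore concentrates at $\pm\omega_0$. So (13) holds with $a(z)=1-2z\cos\omega_0+z^2$.

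*Case (i).* We use shift invariance, as in matrix pencil methods (Hua and Sarkar, 1990). Let $w_t\in\mathbb R^d$ be row $t$ of an orthonormal basis of $W$. For $t\geq2$, consider the coordinates of $w_t$ and $w_{t-1}$, together with $y_t^0,y_{t-1}^0,\dots,y_{t-1}^k$.

Modulo constants, these $2d+k+2$ sequences lie in the span of $\phi_t,\dots,\phi_{t-K-1}$, whose dimension is at most $d+k+2$. So they satisfy $d$ independent relations. The last $k+2$ sequences are, modulo constants, within $\eta$ of $u^0,\dots,u^{k+1}$, and so they are independent by (5). We can therefore normalize the relations as
$$Aw_t+Bw_{t-1}\equiv Q(L)u_t+\delta_t\quad(t\ge2),\qquad AA'+BB'=I_d. \tag{14}$$
Here $\deg Q\le k+1$, $\|\delta\|\le C\eta\|Q\|$ and, by (5), $\|Q\|\le C/\sqrt T$.

Let $\gamma$ be the minimum over $|z|=1$ of the least singular value of $A+Bz$. We show that $\gamma\to0$. Fix $\gamma_0>0$. If $\gamma\ge\gamma_0$, then for $j\ne0$
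$$\tilde w_j=(A+B\zeta_j)^{-1}\Big(\sum_hQ_h\tilde u_j^h+r+\tilde\delta_j\Big).$$
Here $r$ is a constant vector, and taking norms shows that $\|r\|\le C/\sqrt T$. The term involving $\tilde\delta$ has atomic norm $O(\eta/\gamma_0)$. By (6), dropping it changes $\operatorname{Tr}(P_WG)/\sqrt m$ negligibly. What remains is a bounded Lipschitz function of $(A,B,\sqrt TQ,\sqrt Tr)$, which ranges over a bounded set of fixed dimension. By (3),
$$\operatorname{Tr}(P_WG)\,1\{\gamma\ge\gamma_0\}=O_P(\sqrt m).$$

On the other hand, construct $n$ spaces $V_i$ as in (10), from disjoint sets of exponents. By Lemma 5 with $H=I$, the variables $\operatorname{Tr}(P_{V_i}G)/\sqrt m$ converge to independent $N(0,2d\sigma^4)$ variables. Since $n$ is arbitrary, (11) gives $\operatorname{Tr}(P_WG)/\sqrt m\to\infty$. Hence $\gamma\to0$.

Choose $|z_0|=1$ and a unit vector $v$ with $\|v^*(A+Bz_0)\|=\gamma$. Then $\|v^*A\|^2\to1/2$. The vector $x_t=v^*Aw_t/\|v^*A\|$ satisfies the hypothesis of Lemma 3, with $\lambda=\bar z_0$ and an error $\delta'$ whose norm tends to zero. Taking $b=\max(\|\delta'\|,C_3\ell/T)$ gives $\sqrt T\|q\|\to0$.

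Thus $x_t-\lambda x_{t-1}$ is a constant plus a vector of norm $o(1)$. Summing over $t$ and using $x\perp\mathbf 1$ shows that the constant is $o(T^{-1/2})$. This proves (13) with $a(z)=1-\lambda z$. ∎

**Proof of Theorem 2.** For real $\mu$ with $1/2\le|\mu|\le3/2$, put $\varepsilon_\mu=|1-|\mu||$ and $\tau_\mu=-\log\varepsilon_\mu$. The signs of $\mu$ and $|\mu|-1$ define four *branches*. Let $J=(\log\ell)^{3/2}$, so that $e^{-cJ}$ is negligible. Call $\mu$ *central* if $J\le\tau_\mu\le\ell-J$.

*Step 1: approximating $w$.* Now $A$ and $B$ are scalars. With $\lambda=-B/A$, the previous proof gives $\varepsilon_\lambda\to0$ and $\max_t|w_t|\to0$. Relation (14) becomes
$$w_t-\lambda w_{t-1}\equiv q(L)u_t+\delta_t,\qquad\|\delta\|\le C\eta\|q\|.$$
Apply Lemma 3 with $b=\max(\varepsilon_\lambda,C_3\ell/T)$. Since $\eta$ is negligible, the term in $\delta$ can be absorbed on the left. This gives
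$$\|q\|\le C\ell\sqrt{b/T}. \tag{15}$$

Define $q_1,\kappa,r$ and $v=w-q_1(L)u$ as in (9). Retain the indices $j\ne0$ if $\lambda$ is central, and the indices $j\notin\{0,T/2\}$ otherwise. Over the retained indices,
$$|1-\lambda\zeta_j|\ge c\max(\varepsilon_\lambda,1/T),\qquad\sum_j|1-\lambda\zeta_j|^{-2}\le C\ell T/b .$$
By Cauchy–Schwarz and (15), $\tilde\delta/(1-\lambda\zeta)$ restricted to these indices has atomic norm at most $C\eta\ell^{3/2}$.

Let $v^\circ$ have transform $(\kappa\xi+r)/(1-\lambda\zeta)$ on the retained indices, and zero elsewhere. Up to an error of negligible atomic norm, $w$ is the sum of $v^\circ$ and a vector in the span of $u^0,\dots,u^k$ and $((-1)^t)_t$. Both summands have bounded norm. If $\lambda$ is central, then $b\le e^{-J}$, and (15) shows that $\|w-v^\circ\|_*$ itself is negligible.

*Step 2: the central family.* For central $\mu$, let $g_\mu$ be the unit vector that vanishes at $j=0$ and is a positive multiple of $1/(1-\mu\zeta_j)$ elsewhere. The multiple is asymptotic to $\sqrt{2\varepsilon_\mu/T}$. With $\omega_\mu=\arg\mu\in\{0,\pi\}$,
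$$|g_\mu(j)|\le\frac{C\sqrt{\varepsilon_\mu/T}}{\varepsilon_\mu+|2\pi j/T-\omega_\mu|}. \tag{16}$$
Let $a_\mu$ have transform $g_\mu\xi/\sqrt{s_u(\omega_\mu)}$. Let $n_\mu$ be the vector $(\mu^t)_t$, centered and normalized. Its transform is $\pm g_\mu$, with a sign that is constant on each branch. Put
$$x(\mu,\theta)=\cos\theta\,a_\mu+\sin\theta\,n_\mu .$$

Geometric sums show that $n_\mu'n_{\mu'}$ is negligible on different branches. On the same branch it equals $\operatorname{sech}((\tau_\mu-\tau_{\mu'})/2)$ up to a negligible error.

The Lipschitz condition gives $\mathbb E|\xi_j|^2=s_u(2\pi j/T)+O(\ell/T)$ for $j\ne0$. By (16), the same description therefore holds for $\mathbb E\,a_\mu'a_{\mu'}$. Also $\mathbb E\,a_\mu'n_{\mu'}=0$. Both inner products have variance at most $C\sum_j|g_\mu(j)g_{\mu'}(j)|^2\le Ce^{-J}$.

Place branch number $n\in\{0,1,2,3\}$ on a circle of length $4\ell$, at positions $p=n\ell+\tau_\mu$. Take $\theta$ modulo $\pi$, with representatives in $[0,\pi)$. On the resulting torus take a regular grid of mesh $\asymp\ell^{-7}$, and define
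$$H_{ii'}=\cos(\theta_i-\theta_{i'})\,\frac{\sum_{n\in\mathbb Z}\operatorname{sech}((p_i-p_{i'}+4n\ell)/2)}{\sum_{n\in\mathbb Z}\operatorname{sech}(2n\ell)} .$$
Since sech has a positive Fourier transform, $H$ is a correlation matrix, with $|H_{ii'}|<1$ for $i\neq i'$. The central parts of different branches are at least $2J$ apart. By Chebyshev's inequality, the vectors $x_i=x(\mu_i,\theta_i)$ at central grid points satisfy the hypothesis of Lemma 5. Let $x_i^\circ$ and $Y_i$ be as in that lemma.

Each $x_i$ satisfies $x_t-\mu_ix_{t-1}\equiv\kappa_iu_t$ for $t\ge2$ and some $\kappa_i$, and this recursion can be extended backwards. So $(I-P_0)x_i$ spans an attainable space. By (4) and (16), $\|P_0x_i\|\le C\ell^2e^{-J/2}$. Hence (2) and (11) give
$$X(w)\ge\max_{i\text{ central}}X(x_i)-\text{a negligible term}. \tag{17}$$

*Step 3: $\lambda$ is central.* Choose $\lfloor\sqrt\ell\rfloor$ central grid points whose positions $p$ are at least $J$ apart. Lemma 5 with $H=I$ replaces their values of $X$ by independent centered and scaled chi-square variables. The Berry–Esseen error $O(m^{-1/2})$ is negligible. So (17) gives $X(w)\ge c\sqrt{\log\ell}$ with probability tending to one.

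Now consider noncentral $\lambda$. Changing $\lambda$ by at most $ch\max(\varepsilon_\lambda,1/T)$ multiplies each retained coordinate of $\tilde v^\circ$ by $1+O(h)$. The noncentral values are covered by $O(J/h)$ such neighborhoods. The approximations to $w$ from Step 1 therefore lie in a bounded set, depending only on $u$, with covering numbers at most $J(C/h)^C$.

By (3), $X(w)=O_P(\log J)$ on the event that $\lambda$ is not central. Since $\log J=o(\sqrt{\log\ell})$, the probability of this event tends to zero.

*Step 4: the location is uniform.* A translation of the grid changes $H$ only by signs of rows and columns, so it preserves the law of $Y$. The almost surely unique maximizer $i^*$ of $Y$ is therefore uniform on the grid, and independent of $(f,u)$. It is central with probability $1-O(J/\ell)$.

Rounding $\lambda$, and then the angle, gives a central grid point $\hat\imath$ with $v^\circ=\pm x_{\hat\imath}+O_P(\ell^{-7})$. By Lemma 1 with $\delta=0$, this error has atomic norm $O_P(\ell^{-6})$. Thus (6) gives $X(w)=X(x_{\hat\imath})+O_P(\ell^{-4})$. By (17), with probability tending to one,
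$$Y_{\hat\imath}\ge Y_{i^*}-\ell^{-3}. \tag{18}$$

We deduce that the distance from $\hat\imath$ to $i^*$ tends to zero. Fix $\rho>0$ and divide the torus into $O(\ell)$ cells of small fixed diameter. Take two cells $\mathcal A,\mathcal B$ at distance at least $\rho$. Let $x$ be one of the vectors $x_i^\circ$ with $i\in\mathcal A$, and put $\alpha_i=x'x_i^\circ$. If the cells are small enough, then $\min_{\mathcal A}\alpha_i^2-\max_{\mathcal B}\alpha_i^2\ge c$, with $c$ depending on $\rho$.

Condition on $u$, and write $N'x=\varrho\,\mathbf n$ with $\|\mathbf n\|=1$. The radius $\varrho$ has a bounded density, and is independent of $\mathbf n$ and $N'(I-xx')$. With the latter two fixed,
$$\frac{\partial Y_i}{\partial\varrho}=\frac{2\alpha_i^2\varrho+2\alpha_i\,\mathbf n'N'(x_i^\circ-\alpha_ix)}{\sqrt m}.$$
Outside an event of negligible probability that does not involve $\varrho$, all the normal variables $\mathbf n'N'(x_i^\circ-\alpha_ix)$ are bounded by $\ell$. Then $\max_{\mathcal A}Y-\max_{\mathcal B}Y$ increases with slope at least $c$ on the range $\varrho\ge\sigma\sqrt m/2$. The complementary range has negligible probability. Therefore
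$$\mathbb P\big(|\max_{\mathcal A}Y-\max_{\mathcal B}Y|\le\ell^{-3}\big)\le C\ell^{-3}.$$
A union bound over the $O(\ell^2)$ pairs of cells, together with (18), proves the assertion.

Let $(\hat\lambda,\hat\theta)$ be the parameters of $i^*$, defined arbitrarily if $i^*$ is not central. They have the limit law stated in the theorem, and
$$w=\pm x(\hat\lambda,\hat\theta)+o(1),\qquad\tau_\lambda=\tau_{\hat\lambda}+o(1),\qquad\frac{T\kappa^2s_u(\omega_\lambda)}{2\varepsilon_\lambda}=\cos^2\hat\theta+o(1). \tag{19}$$

For fixed central $\mu$, let $U_t$ be the stationary solution of $U_t-\mu U_{t-1}=u_t$. Its variance is asymptotic to $s_u(\omega_\mu)/(2\varepsilon_\mu)$. For $j\ne0$,
$$(1-\mu\zeta_j)\tilde U_j=\xi_j+\mu(U_0-U_T)/\sqrt T.$$
The boundary term and the sample mean cause relative errors $O_P((T\varepsilon_\mu)^{-1/2})$. Replacing $u$ by $f$ causes a relative error $O_P(m^{-1/2})$. Hence $a_\mu=F(\mu)/\sqrt T+o(1)$, uniformly over nonrandom central $\mu$. Likewise $n_\mu=D(\mu)/\sqrt T+o(1)$. Since $i^*$ is independent of $(f,u)$, both statements hold at $\mu=\hat\lambda$.

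*Step 5: from $w$ to the component.* Put $x=w-\sum_hq_{1,h}y^h\in S(\phi)$. By (15), $x=w+o(1)$. By (15) and (19), $\eta\|q\|=o(|\kappa|)$. Therefore
$$x_t-\lambda x_{t-1}\equiv\kappa u_t+\delta_t'\quad(t\geq2),\qquad\|\delta'\|=o(|\kappa|). \tag{20}$$
Since $\sqrt T\kappa\to0$, Lemma 2 shows that $x$ is asymptotically orthogonal to $u^h/\sqrt T$ for each fixed $h$.

For $0\le j\le k+1$ write $\phi^j=\alpha_jx+\sum_hp_{j,h}y^h$, with $\deg p_j\le k$. Put $\alpha=\max_j|\alpha_j|$ and $M=\max_j\|p_j\|$. Substituting (20) into $\phi_t^{j+1}\equiv\phi_{t-1}^j$ shows that
$$(\lambda\alpha_{j+1}-\alpha_j)x_{t-1}+(\kappa\alpha_{j+1}+p_{j+1}-zp_j)(L)u_t$$
has norm $o(M+\alpha|\kappa|)$ modulo constants. By (5) and the orthogonality just noted,
$$\alpha_j=\lambda\alpha_{j+1}+o(M+\alpha|\kappa|),\qquad p_{j+1}=zp_j-\kappa\alpha_{j+1}+o(M+\alpha|\kappa|).$$

Iterate the second relation $k+1$ times. Since $\deg p_{k+1}\le k$, we obtain $p_0=o(M+\alpha|\kappa|)$. It follows that $M\le C\alpha|\kappa|$, and then that $|\alpha_0|=\alpha(1+o(1))$. Here $\alpha>0$ because $\phi$ is not constant. After rescaling so that $\alpha_0=1$,
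$$\phi^0=x+o(\sqrt T|\kappa|)=w+o(1).$$
Together with Step 4, this proves the first assertion of the theorem.

Finally, by (20), $\phi_t-\lambda\phi_{t-1}$ equals $\kappa u_t$ up to a constant and an error of norm $o(\sqrt T|\kappa|)$. The sample correlation of $u_t$ and $\phi_{t-1}$ tends to zero. Regressing $\phi_t$ on a constant and $\phi_{t-1}$ therefore gives
$$1-\hat\rho^2=T\kappa^2\operatorname{Var}(f_t)(1+o(1)),\qquad\hat\rho-\lambda\to0 .$$
By (19), $T\kappa^2/\varepsilon_{\hat\lambda}$ is bounded away from zero and infinity in probability. The last assertion follows. ∎

**Proof of Theorem 3.** Let $K\ge k$. Case (ii) in the proof of Theorem 1 shows that the entries of an orthonormal basis of $W$ tend to zero uniformly. Also $|y_t^h|\le C\sqrt\ell$. Hence $\max_tP_{tt}\to0$.

The residual matrix is $\Delta\boldsymbol\beta+R-PR$. Row $t$ of the first term has norm at most $C\eta\sqrt m$, and row $t$ of the last has norm at most $\sqrt{P_{tt}}\|PR\|$. By Lemma 4, both are $o(\sqrt m)$ uniformly in $t$. By (2), $\|R_t\|^2=m\sigma^2(1+o(1))$ uniformly in $t$. Since $\sum_tP_{tt}=K+2$, Lemma 4 gives
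$$\begin{aligned}Tm\,\mathrm{LOO}_K&=\mathrm{RSS}(\hat f)+2m\sigma^2(K+2)+o(m)\\&=\mathrm{RSS}_*+2m\sigma^2(k+2)+m(K-k)\big(2\sigma^2-s(\omega_0)\big)+o(m).\end{aligned}$$

If $K<k$, some nonzero combination of $u^0,\dots,u^k$ is orthogonal to $S(\phi)$. Then $\eta^2\ge cT$ by (5), and Lemma 4 gives
$$Tm\,\mathrm{LOO}_K\ge\mathrm{RSS}(\hat f)\ge\mathrm{RSS}_*+cmT.$$

Thus, with probability tending to one, the minimizer is $k$ or $K_{\max}$ according to the sign of $2\sigma^2-s(\omega_0)$. Theorem 1 completes the proof. ∎
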